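\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xt}{\widetilde{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof that Convex Gradient Flows Can Have\\
Unbounded Sensitivity to Cumulative Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharifnassab and Golestani proved that the negative (sub)gradient field of a
convex function can have unbounded sensitivity to cumulative perturbations: no
constant multiple of the size of the integrated disturbance bounds the resulting
change in the trajectory. Their two potentials are three-dimensional. One is
strictly convex, and the other is piecewise linear with infinitely many pieces.
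We give a short proof of both results, using the potentials
$\sqrt{\|y\|^2+e^{2z}}$ and $\max\{\|y\|_\infty,g(z)\}$, where $g$ interpolates
$2^z$ linearly between the integers. The proof needs only one-variable calculus
and elementary convexity. It works in every dimension $n\ge2$, and it shows that
an arbitrarily small cumulative perturbation can send the distance between the
perturbed and unperturbed trajectories to infinity.

\medskip\noindent
\textbf{Keywords:} cumulative perturbation, convex potential, subgradient flow,
piecewise linear function.
\end{abstract}

\section{Introduction}

Let $x(\cdot)$ and $\xt(\cdot)$ start from the same point of $\R^n$ and solve
\[
\dot x(t)=f\big(x(t)\big)
\qquad\text{and}\qquad
\frac{d}{dt}\xt(t)=f\big(\xt(t)\big)+u(t).
\]
If $f$ is the negative gradient of a convex function, their distance at time $t$
is at most $\int_0^t\|u(\tau)\|\,d\tau$. This estimate gains nothing from
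cancellations in $u$. One would prefer to have
\begin{equation}\label{eq:intro}
\big\|\xt(t)-x(t)\big\|\le C\,\sup_{\tau\le t}\Big\|\int_0^\tau u(w)\,dw\Big\|,
\end{equation}
with $C$ depending only on the system. This is called bounded sensitivity to
cumulative perturbations.

Sharifnassab, Tsitsiklis, and Golestani \cite{STG19} established
\eqref{eq:intro} for subgradient flows of convex functions with finitely many
linear pieces, and applied it to Max-Weight scheduling in \cite{STG20}.
Sharifnassab and Golestani \cite{SG19} then showed that convexity alone is not
enough. By their main result (Theorems~3 and~4 there), the bound can fail for a
twice continuously differentiable, strictly convex potential, and also for a
piecewise linear convex potential with infinitely many pieces.

Their argument, the only one that we know of, has four stages. A quasi-convex
function with rotating level sets is defined implicitly on a half cylinder in
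$\R^3$. It is made convex by an external convexification theorem. A spiral is
found for an enlarged (``spread'') system, and is transferred to the original
system by a transfinite recursion. Finally, the piecewise linear example is
obtained by interpolation on finer and finer triangulations.

We give a proof that uses none of these stages. Take a symmetric valley whose
floor descends forever, and along which the flow is much slower on the walls than
on the floor. An unperturbed trajectory follows the floor. A perturbed trajectory
can instead alternate between two mirror-image points on the walls. The sideways
drifts at these points cancel, so the cumulative perturbation stays small, while
the perturbed trajectory falls further and further behind. We state this as one
lemma and apply it to two explicit functions. Both functions are defined on all
of $\R^n$, for any $n\ge2$, and the first is real analytic.

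Some ingredients have precedents. It is classical in control theory that small
errors can make a trajectory chatter, and thereby follow an average of nearby
drifts \cite{Herm67,Haje79}. Lemma~5 of \cite{SG19} is a general statement of
this kind, and our lemma is an explicit two-point version. The cancellation of
opposite subgradients across a valley also appears in work on Goldstein
stationarity. Tian, Zhou, and So \cite[Proposition~2.7]{TZS22} exhibit it for
the function $\max\{2|y|,z\}$. Kornowski and Shamir \cite[Lemma~9]{KS22} show
that, for a convex function, such cancellation can occur arbitrarily far from all
points with a small subgradient. These two results concern stationarity rather
than trajectories. Our piecewise linear example is a valley of the same shape,
with a floor that keeps flattening.

Section~\ref{sec:pre} fixes the definitions, and Section~\ref{sec:main} states
the two theorems. The lemma is in Section~\ref{sec:lemma}, the theorems are
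proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}, and
Section~\ref{sec:disc} collects some complements. Theorem~3 of \cite{SG19} is
worded in terms of the particular field constructed there, so the appendix adds
a direct proof for that field. The main text does not use the appendix.

\section{Preliminaries}\label{sec:pre}

We work in the framework of \cite{STG19,SG19}. A dynamical system is a set-valued
map $F:\R^n\to2^{\R^n}$, and the elements of $F(x)$ are the \emph{drifts} at $x$.
The system with convex potential $\Phi$ is $F=-\partial\Phi$. The norm
$\|\cdot\|$ is Euclidean.

\begin{definition}[Perturbed Trajectories]
Let $U:[0,\infty)\to\R^n$ be right-continuous. A path $\xt(\cdot)$ is a
\emph{perturbed trajectory} of $F$, with \emph{perturbation} $U$, if some locally
integrable $\xi(\cdot)$ satisfies
\begin{equation}\label{eq:traj}
\xt(t)=\xt(0)+\int_0^t\xi(\tau)\,d\tau+U(t),
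\qquad \xi(t)\in F\big(\xt(t)\big),\qquad \forall\,t\ge0.
\end{equation}
The trajectory is \emph{unperturbed} if $U\equiv0$.
\end{definition}

Thus $U$ plays the role of $\int u$ in \eqref{eq:intro}. We write the initial
state separately from $U$, as is done in the proofs of \cite{SG19}.

\begin{definition}[Bounded Sensitivity]
The system $F$ has \emph{bounded sensitivity} if there is a constant $C$ such
that
\begin{equation}\label{eq:bs}
\big\|\xt(t)-x(t)\big\|\le C\,\sup_{\tau\le t}\big\|U(\tau)\big\|,
\qquad\forall\,t\ge0,
\end{equation}
whenever $x$ is unperturbed, $\xt$ has perturbation $U$, and $\xt(0)=x(0)$.
Otherwise it has \emph{unbounded sensitivity}. When the domain is
\emph{restricted} to a set $D$, we require \eqref{eq:bs} at time $t$ only of
trajectories that lie in $D$ throughout $[0,t]$.
\end{definition}

Let $n\ge2$. We write points of $\R^n$ as $(y,z)$, with $y\in\R^{n-1}$ and
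$z\in\R$. The line $y=0$ is called the \emph{axis}, and $v$ is the first
coordinate vector of $\R^{n-1}$. For $\zeta\in\R$, let
\[
\Omega_\zeta=\big\{(y,z)\ \big|\ \|y\|\le1/6,\ z<\zeta\big\}.
\]
For $n=3$ and $\zeta\le-1$, these are the restricted domains in Theorem~3 of
\cite{SG19}.

\section{Two Subgradient Systems with Unbounded Sensitivity}\label{sec:main}

\subsection{A strictly convex potential}

Let
\[
\Phi(y,z)=\sqrt{\|y\|^2+e^{2z}}.
\]

\begin{theorem}\label{th:smooth}
For every $n\ge2$, the function $\Phi$ is real analytic and strictly convex on
$\R^n$. For every $\epsilon>0$ and $z_0\in\R$, the system $-\nabla\Phi$ has an
unperturbed trajectory $x$ and a perturbed trajectory $\xt$, with perturbation
$U$, that start at $(0,z_0)$, remain in $\{\|y\|\le\epsilon,\ z\le z_0\}$, and
satisfy
\begin{equation}\label{eq:main}
\sup_{t\ge0}\big\|U(t)\big\|\le2\epsilon,
\qquad
\lim_{t\to\infty}\big\|\xt(t)-x(t)\big\|=\infty.
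\end{equation}
In particular, $-\nabla\Phi$ has unbounded sensitivity, and this remains so on
each restricted domain $\Omega_\zeta$.
\end{theorem}

The proof is in Section~\ref{sec:proof1}. The downward speed is $e^z$ on the
axis, but at most $e^{2z}/\epsilon$ at distance $\epsilon$ from it. As a result,
$x$ descends by about $\ln t$ in time $t$, and $\xt$ by only about
$\frac12\ln t$.

\subsection{A piecewise linear potential}

Let $g:\R\to\R$ agree with $2^z$ at the integers and be linear in between, so
that its slope on $[k,k+1]$ is $2^k$. Then $g$ is positive and convex, and
$g(z)\to0$ as $z\to-\infty$. Let
\[
\Psi(y,z)=\max\big\{\|y\|_\infty,\ g(z)\big\}.
\]

\begin{theorem}\label{th:pl}
For every $n\ge2$, the function $\Psi$ is convex and piecewise linear on $\R^n$,
with finitely many pieces on each bounded set. The conclusions of
Theorem~\ref{th:smooth} about $-\nabla\Phi$ also hold for $-\partial\Psi$. In
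particular, $-\partial\Psi$ has unbounded sensitivity.
\end{theorem}

The proof is in Section~\ref{sec:proof2}. In this example the perturbed
trajectory stops descending altogether.

\section{Alternating between Mirror Images}\label{sec:lemma}

Suppose that the drifts at two points placed symmetrically about the axis are
mirror images of each other. The next lemma shows that a small perturbation can
remove their sideways component.

\begin{lemma}\label{lem}
Let $x(t)=(0,z(t))$ be an unperturbed trajectory of a system $F$, and let
$\epsilon,t_0>0$. On $[t_0,\infty)$, let $\alpha(\cdot)$ be positive and
continuous, and let $s(\cdot)$ be continuously differentiable with
$s(t_0)=z(t_0)$. Suppose that, for both choices of sign,
\begin{equation}\label{eq:mirror}
\big(\mp\alpha(t)v,\ \dot s(t)\big)\in F\big(\pm\epsilon v,\ s(t)\big),
\qquad\forall\,t\ge t_0.
\end{equation}
Then $F$ has a perturbed trajectory $\xt$, with $\sup_t\|U(t)\|\le2\epsilon$,
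that equals $x(t)$ for $t<t_0$ and equals one of the two points
$(\pm\epsilon v,s(t))$ for $t\ge t_0$.
\end{lemma}

\begin{proof}
We change sides each time the accumulated sideways drift grows by $\epsilon$. For
$t\ge t_0$, let
\[
\beta(t)=\int_{t_0}^t\alpha(\tau)\,d\tau,\qquad
\sigma(t)=(-1)^{\lfloor\beta(t)/\epsilon\rfloor},
\]
and
\[
\xt(t)=\big(\sigma(t)\epsilon v,\ s(t)\big),\qquad
\xi(t)=\big(-\sigma(t)\alpha(t)v,\ \dot s(t)\big).
\]
By \eqref{eq:mirror}, $\xi(t)\in F(\xt(t))$. For $t<t_0$, use $x$ and its drift.
Then \eqref{eq:traj} holds with $U(t)=0$ for $t<t_0$, and with
\[
U(t)=\xt(t)-x(t_0)-\int_{t_0}^t\xi(\tau)\,d\tau
=\Big(\epsilon\sigma(t)+\int_{t_0}^t\sigma(\tau)\alpha(\tau)\,d\tau\Big)\,(v,0)
\]
for $t\ge t_0$. Since $\beta$ is continuous and increasing, $\sigma$ and $U$ are
right-continuous. The substitution $w=\beta(\tau)$ turns the last integral into
$\int_0^{\beta(t)}(-1)^{\lfloor w/\epsilon\rfloor}\,dw$, which lies in
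$[0,\epsilon]$. Hence $\|U(t)\|\le2\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{th:smooth}}\label{sec:proof1}

The function $\Phi(y,z)=\|(y,e^z)\|$ is analytic because $(y,e^z)$ never
vanishes. For distinct points $p=(y,z)$ and $p'=(y',z')$, and for
$\lambda\in(0,1)$,
\[
\Phi\big(\lambda p+(1-\lambda)p'\big)
\le\big\|\lambda(y,e^z)+(1-\lambda)(y',e^{z'})\big\|
\le\lambda\Phi(p)+(1-\lambda)\Phi(p').
\]
If $z\ne z'$, the first inequality is strict, by strict convexity of the
exponential. If $z=z'$, then $(y,e^z)$ and $(y',e^z)$ are not parallel, and the
second inequality is strict. Thus $\Phi$ is strictly convex.

The drift is
\[
-\nabla\Phi(y,z)=-\frac{(y,\ e^{2z})}{\sqrt{\|y\|^2+e^{2z}}}.
\]
On the axis it equals $(0,-e^z)$. So, with $c=e^{-z_0}$ and $z(t)=-\ln(c+t)$, the
path $x(t)=(0,z(t))$ is an unperturbed trajectory starting at $(0,z_0)$.

Take $t_0=1$, and let $s$ solve
\[
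\dot s=-\frac{e^{2s}}{\sqrt{\epsilon^2+e^{2s}}},\qquad s(1)=z(1).
\]
The solution decreases, with speed at most $e^{z_0}$, so it exists for all
$t\ge1$. Condition \eqref{eq:mirror} holds with
$\alpha=\epsilon/\sqrt{\epsilon^2+e^{2s}}$. Lemma~\ref{lem} therefore gives a
perturbed trajectory $\xt$ with $\sup_t\|U(t)\|\le2\epsilon$, and both
trajectories remain in $\{\|y\|\le\epsilon,\ z\le z_0\}$. Moreover,
\[
\frac{d}{dt}e^{-2s(t)}=\frac{2}{\sqrt{\epsilon^2+e^{2s(t)}}}\le\frac2\epsilon,
\]
so $e^{-2s(t)}\le(c+1)^2+2t/\epsilon$. Consequently,
\[
\big\|\xt(t)-x(t)\big\|\ge s(t)-z(t)
\ge\frac12\ln\frac{(c+t)^2}{(c+1)^2+2t/\epsilon}\longrightarrow\infty.
\]
This proves \eqref{eq:main}, which is incompatible with \eqref{eq:bs} for any
$C$. Choosing $\epsilon\le1/6$ and $z_0<\zeta$ places both trajectories in
$\Omega_\zeta$. \qed

\section{Proof of Theorem~\ref{th:pl}}\label{sec:proof2}

The function $\Psi$ is the maximum of the linear functions $\pm y_i$ and the
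affine pieces of $g$. It is therefore convex, and only finitely many of these
functions are needed on a bounded set. Whenever one of them attains the maximum
at a point, its gradient is a subgradient of $\Psi$ there.

On the axis, the maximum is $g(z)$, so $(0,-2^k)$ is a drift at $(0,z)$ for
$z\in[k,k+1]$. Let $z(\cdot)$ start at $z_0$ and decrease with speed $2^k$ while
it is in $(k,k+1]$. Then $x(t)=(0,z(t))$ is an unperturbed trajectory. It crosses
each unit interval in finite time, so $z(t)\to-\infty$.

Choose $t_0>0$ with $g(z(t_0))\le\epsilon$. At $(\pm\epsilon v,z(t_0))$ the
maximum is attained by $\pm y_1$, so $(\mp v,0)$ is a drift there. Thus
\eqref{eq:mirror} holds with $\alpha\equiv1$ and $s\equiv z(t_0)$.
Lemma~\ref{lem} gives a perturbed trajectory with $\sup_t\|U(t)\|\le2\epsilon$
and
\[
\big\|\xt(t)-x(t)\big\|\ge z(t_0)-z(t)\longrightarrow\infty.
\]
Both trajectories remain in $\{\|y\|\le\epsilon,\ z\le z_0\}$, which lies in
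$\Omega_\zeta$ if $\epsilon\le1/6$ and $z_0<\zeta$. \qed

\section{Discussion}\label{sec:disc}

In both examples, unbounded sensitivity comes from a difference in speed between
the floor and the walls of a valley. We close by examining which features of the
examples matter.

\begin{itemize}
\item \emph{Dimension.}
Two dimensions are necessary, since every subgradient system on $\R$ satisfies
\eqref{eq:bs} with $C=2$. Fix $t$, and let $\theta=\sup_{\tau\le t}|U(\tau)|$.
The function $d=\xt-x-U$ is absolutely continuous and vanishes at $0$. At times
in $[0,t]$ where $|d|>\theta$, the difference $\xt-x$ has the sign of $d$, and
monotonicity of the subdifferential gives $d\,\dot d\le0$ almost everywhere.
Hence $|d|\le\theta$ and $|\xt-x|\le2\theta$ on $[0,t]$.

\item \emph{Jumps.}
The definitions allow $U$ to jump, but the examples do not depend on this. Let
$L$ bound the drifts on $\{\|y\|\le\epsilon,\ z\le z_0\}$. The jump times of
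$\xt$ are isolated. Around them, choose disjoint intervals of total length at
most $\epsilon/(2L)$. On each interval, replace the $y$ component of $\xt$ by its
linear interpolant, and use the drift of least norm. This changes the path by at
most $2\epsilon$ and the integral of the drift by at most $\epsilon$. The new
perturbation is locally Lipschitz, so it has the form $\int u$ of
\eqref{eq:intro}, and its norm is at most $5\epsilon$. The $z$ component is
unchanged, so the trajectories still diverge.

\item \emph{Growth of the drift.}
In both examples, all drifts have norm at most $1$ on the half-space $z\le0$. To
make the drifts bounded everywhere, continue $g$ linearly beyond $z=1$, and
continue $e^z$ beyond $z=1$ as a smooth, strictly convex function of bounded
slope. The proofs are unchanged for $z_0\le0$, with $\Phi$ now $C^\infty$ rather
than analytic.

\item \emph{Behavior at infinity.}
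For a smooth potential, \eqref{eq:bs} can already fail near a minimizer. On
$\R^2$, let $P(y,z)=(y^2+z^2)^2+y^2(1-z)$. Then
\[
\nabla^2P\succeq
\begin{pmatrix}2-2z+4z^2&-2y\\-2y&4(y^2+z^2)\end{pmatrix},
\]
and this matrix is positive definite away from the origin, because
$2-2z+4z^2\ge7/4$. So $P$ is strictly convex, with its minimum at the origin. For
$0<b<1/4$ and $\epsilon=2b^{3/2}/\sqrt{1-4b}$, the drifts at $(\pm\epsilon,b)$
are $(\mp\alpha,0)$ for some $\alpha>0$. The unperturbed trajectory from $(0,2b)$
obeys $\dot z=-4z^3$, so it passes through $(0,b)$ and tends to the origin.
Lemma~\ref{lem} holds a perturbed trajectory at height $b$, with
$\|U\|\le2\epsilon$. Since $b/\epsilon\to\infty$ as $b\to0$, the sensitivity is
unbounded on every neighborhood of the origin.
\end{itemize}

We do not know a characterization of the convex potentials that have bounded
sensitivity.

\appendix
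\section{A Direct Proof for the Field of Sharifnassab and Golestani}

Let $n=3$. Put $u_a=(\cos a,\sin a)$ and $v_a=(\sin a,-\cos a)$, so that
$du_a/da=-v_a$ and $dv_a/da=u_a$. For $a\ge1$ and $\|y\|\le1/4$, let
\[
Z(a,y)=-a+\frac1a\ln\cosh\big(a\ip{v_a}{y}\big)+\frac{\|y\|^2}{1+a}.
\]
In \cite{SG19}, a function $f(y,z)\ge1$ is defined on
$\{\|y\|\le1/4,\ z\le-1\}$ by the equation $z=Z(f,y)$. The field studied there is
$F=-\nabla(h\circ f)$, where $h$ is any increasing $C^2$ function that makes
$h\circ f$ strictly convex.

\begin{proposition}[Theorem~3 of \cite{SG19}]
For every such $h$ and every $\zeta\le-1$, the field $F$ has unbounded
sensitivity on $\Omega_\zeta$.
\end{proposition}

The idea of a widening spiral is due to \cite{SG19}. We choose the spiral so that
it is a perturbed trajectory of $F$ itself, which removes the need for spread
systems.

\begin{proof}
We have
\[
\partial_aZ=-1-\frac{\ln\cosh(a\ip{v_a}{y})}{a^2}
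+\Big(\frac{\ip{v_a}{y}}{a}+\ip{u_a}{y}\Big)\tanh\big(a\ip{v_a}{y}\big)
-\frac{\|y\|^2}{(1+a)^2}.
\]
Since $0\le\ln\cosh w\le|w|$, this lies in $[-2,-1/2]$. Also $Z(1,y)\ge-1$, so
$f$ is well defined, and it is smooth by the implicit function theorem. On the
axis $f=-z$. Hence $h$ is strictly convex on $[1,\infty)$, and $h'$ is positive
and increasing on $(1,\infty)$. Differentiating $z=Z(f,y)$ gives $F=\lambda G$,
where, with $a=f(y,z)$,
\[
\lambda=\frac{h'(a)}{|\partial_aZ|}\ge\frac{h'(a)}2,
\qquad
G=(-\nabla_yZ,\ 1)
=\Big(-\tanh\big(a\ip{v_a}{y}\big)v_a-\frac{2y}{1+a},\ 1\Big).
\]

Fix $T\ge1$, and let $A>2T+|\zeta|$ be large. For $\tau\in[0,T]$, put $a=A-\tau$
and $\rho=\tau/(8T)$, and define
\[
y(\tau)=\rho u_a-\frac{\operatorname{artanh}\rho}{a}\,v_a,\qquad
p(\tau)=\big(y(\tau),Z(a,y(\tau))\big),\qquad
q(\tau)=(\rho u_a,-a).
\]
Then $p(0)=q(0)=(0,-A)$ and $\tanh(a\ip{v_a}{y(\tau)})=-\rho$. Below, $o(1)$
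refers to $A\to\infty$ and is uniform in $\tau\in[0,T]$. We have $p=q+o(1)$, so
for large $A$ the curve $p$ lies in $\Omega_\zeta$, and $f(p(\tau))=a$.
Furthermore,
\[
G\big(p(\tau)\big)=(\rho v_a,\ 1)+o(1),\qquad
q'(\tau)=\Big(\rho v_a+\frac{u_a}{8T},\ 1\Big).
\]
Therefore
\[
V(\tau):=p(\tau)-p(0)-\int_0^\tau G\big(p(w)\big)\,dw
=\frac1{8T}\big(v_A-v_{A-\tau},\ 0\big)+o(1).
\]
Fix $A$ so large that $\|V(\tau)\|\le1/T$ on $[0,T]$.

Change time by $t(\tau)=\int_0^\tau dw/\lambda(p(w))$. Then
$\xt(t(\tau))=p(\tau)$ defines a perturbed trajectory of $F$ on $[0,t(T)]$, with
perturbation $U(t(\tau))=V(\tau)$. The unperturbed trajectory from $(0,-A)$
climbs the axis with speed $h'(-z)$. To reach the height $-A+2T<\zeta$, it needs
time
\[
\int_{A-2T}^A\frac{da}{h'(a)}\ge2\int_{A-T}^A\frac{da}{h'(a)}\ge t(T).
\]
So both trajectories lie in $\Omega_\zeta$ up to time $t(T)$. At that time their
distance is at least $\|y(T)\|\ge1/8$. Thus \eqref{eq:bs} would force $C\ge T/8$,
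and $T$ is arbitrary.
\end{proof}

\end{document}
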